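# Minding $p$'s, $q$'s and $k$'s: Sampling Sketches for Multi-Point Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-point bandit convex optimization, a learner sees each loss only through its values at $k$ points. In Euclidean geometry, extra points are known to reduce the regret by a factor of only about $\sqrt k$. We determine the minimax regret, up to logarithmic factors and for horizons $T\ge d^3$, for every $k\ge2$, every $\ell_p$ ball in $\mathbb R^d$, and every $\ell_q$ bound on the gradients. When $q<2$, a single extra point can lower the *exponent* of the dimension. On the cube with $\ell_\infty$-Lipschitz losses the rate is $d^{\frac12+\frac1{2(k-1)}}\sqrt T$. Thus three points give $d^{3/4}\sqrt T$ where $d\sqrt T$ was known, and $\log d$ points are as good as full information. Our algorithm is efficient. It treats function values as a linear sketch of the gradient, from which it draws a weighted sample of coordinates.

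## 1 Introduction

Many learning systems can evaluate a loss but cannot differentiate it. Often the same loss can be evaluated a few times before it changes, for example on one minibatch or with one simulation seed. This raises the question of what each additional evaluation is worth.

We consider the multi-point model of Agarwal, Dekel and Xiao [1] on the unit ball $B_p$ of $\ell_p^d$. Write $p',q'$ for the exponents conjugate to $p,q\in[1,\infty]$. A loss is *admissible* if it is convex on $B_p$ and 1-Lipschitz in the $\ell_{q'}$ norm, so that its gradients satisfy $\|\nabla f\|_q\le1$. An adversary fixes admissible losses $f_1,\dots,f_T$. In round $t$ the learner submits $k$ points $x_{t,1},\dots,x_{t,k}\in B_p$ together and receives their exact values under $f_t$. Its regret is
$$\mathsf E\sum_{t=1}^T\frac1k\sum_{j=1}^k f_t(x_{t,j})-\min_{x\in B_p}\sum_{t=1}^Tf_t(x).$$
We denote by $R^*$ the least worst-case regret of a randomized learner.

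**The case for $q<2$:** The natural bound on gradients is in the norm dual to that of the domain. For every $p>2$ this means $q<2$, and for box constraints it means $q=1$. Such a bound is also a weak form of sparsity: few coordinates can be large, although all may be nonzero. Standard gradient estimators are linear in the observed values and do not benefit from it.

**The case for sampling:** A finite difference is a linear measurement of the gradient, so sparse recovery is a natural tool. But recovery discards the small coordinates, and the resulting bias accumulates linearly in $T$. A weighted sample with inverse-probability weights represents all coordinates. Since gradients are signed, the sample must come from a linear sketch that supports signed data.

**Related work.** In Euclidean geometry the two-point rate is $\sqrt{dT}$, and the rate with $k\le d$ points is $\sqrt{dT/k}$ [7, 15]. Akhavan, Chzhen, Pontil and Tsybakov [2] give two-point upper bounds for general $\ell_p$ geometries. They show optimality when $q=2$ and near-optimality when $(p,q)=(1,\infty)$. For $q<2$ their bound is $\tilde O(d^{1-1/p}\sqrt T)$, the same as for $q=2$, and averaging such estimators gains a factor of at most $\sqrt k$. To our knowledge these are the best published bounds for $q<2$, and the rate in this range was left open. Methods based on compressed sensing [5, 16] treat a fixed smooth objective under stronger sparsity or decay assumptions. Recent lower bounds for exact values [13, 17] concern a fixed objective in Euclidean geometry.

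Our starting point is the WORp sketch of Cohen, Pagh and Woodruff [6], which builds on precision sampling [3]; see also [12]. WORp rescales signed entries at random so that the sampled keys become heavy relative to the residual, and then reads them from a heavy hitters sketch. These samplers use at least logarithmically many measurements. We need to work with as few as two.

**Contributions:** We determine the rate for all $p$, $q$ and $k$. Define
$$\beta:=\begin{cases}\dfrac{q}{q+k-2}&q<2\\[1mm]0&q\ge2,\end{cases}\qquad V(d):=d^{\beta}+\frac{d^{2-2/q}}{\min\{k,d\}},\qquad W:=1+d^{1-2/p}\,V(d).$$

**Theorem 1.1.** *There is a universal constant $C$ such that for all $d,k\ge2$, all $p,q\in[1,\infty]$ and all $T\ge d^3$,*
$$\frac{\sqrt{TW}}{C\log^4T}\ \le\ R^*\ \le\ C\log^8T\cdot\sqrt{TW}.$$
*For $p\ge2$, the bound $R^*\le C\log^4(dT)\sqrt{TW}$ holds for every $T$.*

For $k=2$ the upper bound is that of [2], up to logarithms. The new behavior starts at $k=3$, as Table 1 shows.

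| Domain, gradient bound | Previous, any fixed $k$ | $k=3$ | $k=4$ | $k\approx\log d$ |
|---|---|---|---|---|
| Cube, $q=1$ | $d$ | $d^{3/4}$ | $d^{2/3}$ | $d^{1/2}$ |
| $\ell_4$ ball, $q=4/3$ | $d^{3/4}$ | $d^{15/28}$ | $d^{1/2}$ | $d^{1/2}$ |
| Euclidean ball, $q=1$ | $d^{1/2}$ | $d^{1/4}$ | $d^{1/6}$ | $1$ |

*Table 1: Regret divided by $\sqrt T$, up to logarithmic factors. The last three columns are tight.*

The upper bound rests on Spot, a sampling sketch that has negligible bias with any number of rows. The lower bound rests on a limit to how often a few measurements can locate one large coordinate.

## 2 Preliminaries

We refer to coordinates as *keys*. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive universal constants that may change from line to line.

A *sketch* with $m$ rows is a random pair consisting of a matrix $A\in\mathbb R^{m\times d}$ and a decoder $\mathrm{dec}:\mathbb R^m\to\mathbb R^d$. Its estimate of $g$ is $\hat g:=\mathrm{dec}(Ag)$. The sketch is *regular* if one deterministic number $M$ bounds the entries of $A$, the norm of the decoder's output, and the decoder's Lipschitz constant.

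### 2.1 Sampling by power of magnitude

The transform used in [3, 6] replaces $g_i$ by $g_i/r_i^{1/q}$, with independent uniform or exponential $r_i$. A transformed value then exceeds a high threshold with probability about proportional to $|g_i|^q$. When it does, it tends to dominate the signed sum of the unsampled keys. Multiplying back by $r_i^{1/q}$ recovers $g_i$ approximately, and dividing by the inclusion probability gives an estimate. We use a discrete form of this transform, with one scale for each dyadic magnitude, as in the level sets of [11].

### 2.2 Function values as a linear sketch

**Lemma 2.1.** *Given $x\in B_p$ and a regular sketch with at most $k-1$ rows, one can choose points $x_1,\dots,x_k\in B_p$ and compute a decoder output $\tilde g$ from their values, with the following guarantee. For every admissible $f$ there is a random vector $g$, independent of the sketch, such that $\|g\|_q\le1$,*
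$$\mathsf E|\tilde g-\mathrm{dec}(Ag)|^2\le(dT)^{-2},$$
*and $f(x_j)-f(x^*)\le\langle g,x-x^*\rangle+6/T$ for all $j$ and all $x^*\in B_p$.*

*Proof.* Let $\alpha=1/(dT)$ and $z=(1-\alpha)x+\frac{\alpha}{2d}U$, with $U$ uniform on $[-1,1]^d$. Almost surely $g:=\nabla f(z)$ exists. Query $z$, and query $z+ha$ for each row $a$ of $A$, where $h\le\alpha/(2dM)$. Spend any remaining queries on $z$. The points $z$ and $z\pm ha$ lie in $B_p$, within $\ell_1$ distance $2/T$ of $x$. Convexity and the Lipschitz bound give the last claim.

Let $D(z)=(f(z+ha)-f(z))/h$. Then $|D|\le dM$ and $D(z-ha)\le\langle g,a\rangle\le D(z)$. Given $a$, the laws of $z$ and $z-ha$ are within total variation distance $hMd^2/\alpha$. Hence
$$\mathsf E|D(z)-\langle g,a\rangle|\le\mathsf E[D(z)-D(z-ha)]\le2d^3M^2h/\alpha.$$
We obtain $\tilde g$ by decoding the values $D(z)$. By regularity, the first claim holds for a small enough $h$ that does not depend on $f$. ∎

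### 2.3 Extrapolation to zero

We use Richardson extrapolation with quadratically spaced nodes. For an integer $L$ and $\nu\in[L]$, let
$$\varepsilon_\nu:=\frac{\nu^2}{200L^4},\qquad c_\nu:=\prod_{j\in[L],\,j\ne\nu}\frac{j^2}{j^2-\nu^2}.$$
The $c_\nu$ are the Lagrange weights for evaluation at $0$, and $|c_\nu|=\frac{2(L!)^2}{(L-\nu)!(L+\nu)!}\le2$. For any real polynomial $P$, the interpolation remainder formula gives
$$\Big|P(0)-\sum_\nu c_\nu P(\varepsilon_\nu)\Big|\le\frac{\varepsilon_L^L}{L!}\max_{[0,\varepsilon_L]}|P^{(L)}|.\tag{1}$$

## 3 Spot Overview

We first give an informal calculation that explains the exponent $\beta$. Let $q<2$ and $m=k-1$, and consider keys of magnitude about $\gamma$. Keep each key with probability $\rho$, and multiply it by $\rho^{-1/q}$ and a random sign. The kept keys typically sum to $O(1)$, whereas a kept key of magnitude $\gamma$ has transformed size $\tau=\gamma\rho^{-1/q}$.

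One row reveals the value of such a key. Each further row reveals, to accuracy $1/\tau$, one coordinate of a random tag attached to it. This is the ratio test from sparse recovery (see, e.g., [10]). So $m$ rows distinguish $\tau^{m-1}$ keys, and only the $d\rho$ kept keys need to be distinguished. Solving $\tau^{m-1}=d\rho$ gives
$$\rho=d^{-\beta}\gamma^{q(1-\beta)}.$$
The power by which we sample thus depends on the number of points. At most $\gamma^{-q}$ keys have magnitude $\gamma$, so they contribute $\gamma^{2-q}/\rho$ to the second moment. This equals $d^\beta$ at $\gamma=1$ and $d^{2-2/q}$ at $\gamma=d^{-1/q}$.

The main obstacle is bias. Whether a key is recognized depends on the residual formed by all other keys, and we have no rows to spare for measuring it. We therefore thin the keys at a random rate and extrapolate to rate zero, where there is no residual. A smooth decoder makes the extrapolation error exponentially small.

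**Theorem 3.1.** *Let $d\ge1$, $k\ge2$ and $q\in[1,\infty]$, and let $L\ge4+\log_2d$ be an integer. There is a regular sketch with at most $k-1$ rows such that, whenever $\|g\|_q\le1$,*
$$\|\mathsf E\hat g-g\|_\infty\le2^{-L}\qquad\text{and}\qquad\mathsf E|\hat g|^2\le CL^8\,V(d).$$
*Every output of the decoder has $\ell_\infty$ norm at most $CL^6d$.*

The next theorem shows that no choice of measurements finds a large key much more often than Spot does. Let $N=d^{-1/q}(S_1,\dots,S_d)$, where the $S_i$ are independent $q$-stable variables with characteristic function $e^{-|\xi|^q}$.

**Theorem 3.2.** *Let $d\ge2$, $m\ge1$ and $q\in[1,2)$. Let $w=\Lambda(s\,e_I+N)$, where $I\in[d]$, $s\in\{\pm1\}$ and $\Lambda\in[\frac12,1]$ are uniform, and $I,s,\Lambda,N$ are independent. For every $A\in\mathbb R^{m\times d}$ and every randomized guess $\hat I$ based on $Aw$,*
$$\Pr[\hat I=I]\le C(\ln d)^3\,d^{-q/(q+m-1)}.$$

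The proof of Theorem 3.2 is in Appendix C.

## 4 The Spot Sketch

Fix $q\in[1,2)$ and a number of rows $1\le m\le L$, and let $\beta_m=q/(q+m-1)$. Let $J=1+\lceil(\log_2d)/q\rceil$, so that $J+1\le L$. For the levels $\ell=0,\dots,J$ define
$$\gamma_\ell=2^{1-\ell},\qquad\tau_\ell=16\,(d\gamma_\ell^q)^{1/(q+m-1)},\qquad\rho_\ell=(\gamma_\ell/\tau_\ell)^q.$$
Then $\frac12d^{-1/q}\le\gamma_J\le d^{-1/q}$, $\tau_\ell\ge8$ and $\rho_\ell\le1$. We split magnitudes among the levels with the smooth windows
$$F_\ell(z)=1-\big(1-e^{-z^2/\gamma_\ell^2}\big)^L,\qquad F_{J+1}:=0,\qquad\omega_\ell(z)=z\,\big(F_\ell(z)-F_{\ell+1}(z)\big).$$

- **Transform:** Draw $\nu\in[L]$ uniformly. Independently for each key $i$, draw a sign $\sigma_i$ and a tag $u_i$ uniform on $[0,1]^{m-1}$. Assign the key to level $\ell$ with probability $\varepsilon_\nu\rho_\ell$, and drop it with the remaining probability. Put $g_i^*=\sigma_ig_i/\rho_\ell^{1/q}$ for a key of level $\ell$, and $g_i^*=0$ for a dropped key.
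- **Sketch:** The $m$ measurements are $y_0=\sum_ig_i^*$ and $y=\sum_ig_i^*u_i\in\mathbb R^{m-1}$.
- **Estimation:** Set $\hat g_i=0$ for a dropped key. For a key of level $\ell$, set
$$\hat g_i=\frac{Lc_\nu}{\varepsilon_\nu\rho_\ell}\;\omega_\ell\big(\sigma_i\rho_\ell^{1/q}y_0\big)\;e^{-|y-y_0u_i|^2/2}.\tag{2}$$

The first factor in (2) combines the inverse probability with the extrapolation weight. The second reads off the value of the key. The third tests whether the key explains the measurements up to a small residual. The last two factors are bounded and Lipschitz, so the sketch is regular.

The following lemmas, for $\|g\|_q\le1$, are proved in Appendices A and B.

**Lemma 4.1.** $|\mathsf E\hat g_i-g_i|\le2^{-L}$ *for every key $i$.*

**Lemma 4.2.** $\mathsf E|\hat g|^2\le CL^7(d^{\beta_m}+d^{2-2/q})$. *Also, $|\hat g_i|\le CL^6d$ for all values of $(y_0,y)$.*

*Proof of Theorem 3.1.* For $q<2$, take $m=\min\{k-1,L\}$ and average $K=\lfloor(k-1)/m\rfloor\ge k/(4L)$ independent copies of Spot. Lemma 4.1 gives the bias bound, and also $|\mathsf E\hat g|\le2$. By Lemma 4.2, the second moment of the average is at most
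$$4+CL^7(d^{\beta_m}+d^{2-2/q})/K.$$
Either $\beta_m=\beta$, or $m=L$ and $d^{\beta_m}\le d^{2/L}\le4$. The claim follows in both cases.

For $q\ge2$ the classical estimator suffices. Measure a uniformly random set of $m=\min\{k-1,d\}$ coordinates, clip them to $[-1,1]$, and multiply by $d/m$. This is unbiased, with second moment $(d/m)|g|^2\le d^{2-2/q}/m\le2V(d)$. ∎

## 5 Regret Guarantee

Set $L=4+\lceil\log_2(dT)\rceil$. In round $t$ the learner holds a point $x_t$ and obtains $\tilde g_t$ from Lemma 2.1, using a fresh sketch. Let $g_t$ be the vector in that lemma, and let $x^*$ be the best fixed point.

If the sketch has bias at most $2^{-L}$ in each coordinate, then given the past,
$$\mathsf E\langle g_t-\tilde g_t,x_t-x^*\rangle\le2d\Big(2^{-L}+\frac1{dT}\Big)\le\frac4T.$$
The regret is therefore at most
$$10+\mathsf E\sum_t\langle\tilde g_t,x_t-x^*\rangle.\tag{3}$$

*Proof of the upper bounds in Theorem 1.1.* Let $p\ge2$, so that $B_p$ has Euclidean radius $D=d^{1/2-1/p}$. Start at $x_1=0$, and let $x_{t+1}$ be the Euclidean projection of $x_t-\eta\tilde g_t$ onto $B_p$. The standard bound for gradient descent is
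$$\sum_t\langle\tilde g_t,x_t-x^*\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_t|\tilde g_t|^2.$$
Theorem 3.1 and Lemma 2.1 give $\mathsf E|\tilde g_t|^2\le CL^8V(d)$. With $\eta=D/(L^4\sqrt{TV(d)})$, the quantity (3) is at most $CL^4\sqrt{TW}$.

For $p<2$ the sampling must also favor coordinates on which the iterate is large. This case is treated in Appendix D. ∎

A round takes $\tilde O(dk)$ arithmetic operations and at most one projection.

## 6 Matching Lower Bound

We use random affine losses, so we may assume that the learner is deterministic. Write $\bar x_t$ for the average of its points in round $t$. The following is a form of Assouad's method for adaptive measurements, in the spirit of [4, 7]. We write $v^i$ for the vector $v$ with coordinate $i$ negated.

**Lemma 6.1.** *Let $v\in\{\pm1\}^d$ be uniform. Given $v$, let the losses $f_t(x)=\langle g_t,x\rangle+b_t$ be i.i.d. with $\mathsf Eg_t=-\mu v$, where $\mu>0$. Suppose that for every $v$ and every choice of $k$ points, the laws $Q_v$ of one round's feedback satisfy*
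$$\sum_i\mathrm{KL}(Q_v\|Q_{v^i})\le\frac d{4T}.$$
*Then the expected regret against $d^{-1/p}v$ is at least $T\mu\,d^{1-1/p}/\max\{p',2\}$.*

*Proof.* Let $P_v$ be the law of the history before round $t$, and let $\hat v$ be the conditional mean of $v$ given that history. The chain rule gives $\sum_i\mathrm{KL}(P_v\|P_{v^i})\le d/4$. Conditioning also on the other coordinates of $v$ can only increase $\mathsf E\hat v_i^2$. Hence
$$\mathsf E\hat v_i^2\le\mathsf E_v\,\frac12\int\frac{(P_v-P_{v^i})^2}{P_v+P_{v^i}}\le\mathsf E_v\int\big(\sqrt{P_v}-\sqrt{P_{v^i}}\big)^2\le\mathsf E_v\,\mathrm{KL}(P_v\|P_{v^i}).$$
So $\mathsf E|\hat v|^2\le d/4$. Let $a=\max\{p',2\}$. Since $|\hat v_i|\le1$, the inequalities of Hölder and Jensen give
$$\mathsf E\langle v,\bar x_t\rangle\le\mathsf E\|\hat v\|_{p'}\le d^{1-1/p}\,4^{-1/a}.$$
The expected regret of the round is thus at least $\mu d^{1-1/p}(1-4^{-1/a})\ge\mu d^{1-1/p}/a$. ∎

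*Proof of the lower bound in Theorem 1.1.* Let $\bar k=\min\{k,d\}$, and write
$$W=1+W_1+W_2,\qquad W_1=d^{1-2/p+\beta},\qquad W_2=d^{3-2/p-2/q}/\bar k.$$
We treat the terms one at a time. Losses $\pm\langle e_1,x\rangle$ with random signs give $R^*\ge c\sqrt T$.

**The term $W_1$.** If $q\ge2$ then $W_1\le W_2$, and if $p'>2+\ln d$ then $W_1\le e^2$. So assume $q<2$ and $p'\le2+\ln d$.

The truncation inequality for characteristic functions gives
$$\Pr[|S_1|>a]\le\frac a2\int_{-2/a}^{2/a}\big(1-e^{-|\xi|^q}\big)\,d\xi\le3a^{-q}.\tag{4}$$
Hence $\max_i|S_i|^q\le12d$ with probability at least $3/4$, and $\mathsf E\min\{|S_1|^q,12d\}\le3+3\ln(4d)$. By Markov's inequality, the event
$$\|N\|_q^q\le\Gamma:=12(1+\ln(4d))$$
has probability at least $1/2$.

In each round draw $w$ as in Theorem 3.2, with two changes. We condition $N$ on this event, and we give the sign the law $\Pr[s\mid I]=(1-\delta sv_I)/2$, where $\delta\le\frac12$. Let $g_t=w/(1+\Gamma)$. Then $\|g_t\|_q\le1$ and $\mathsf Eg_t=-\mu v$, with $\mu=\frac{3\delta}{4d(1+\Gamma)}$. Let $b_t$ be an independent Laplace variable of scale $\max\{\langle g,x\rangle:g\in B_q,\ x\in B_p\}$.

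Fix the $k$ points. The feedback is equivalent to $k-1$ linear measurements of $w$, together with $\langle g_t,x_1\rangle+b_t$. Given $g_t$, the density of this last value is at most $e$ times the density of $b_t$. Conditioning $N$ at most doubles probabilities. So by Theorem 3.2, when $\delta=0$ no rule guesses $I$ from the feedback with probability above
$$\kappa:=C(\ln d)^3d^{-\beta}.$$
We take $C$ large enough that $\kappa\ge1/d$.

Let $\phi_i$ be the joint density of the feedback and the event $I=i$ when $\delta=0$, with respect to a common dominating measure. Put $\phi=\sum_i\phi_i$. The bound on guessing says that $\int\max_i\phi_i\le\kappa$. Also $Q_{v^i}\ge\phi/2$ and $|Q_v-Q_{v^i}|\le2\delta\phi_i$. Bounding KL divergence by $\chi^2$ divergence,
$$\sum_i\mathrm{KL}(Q_v\|Q_{v^i})\le8\delta^2\int\frac{\sum_i\phi_i^2}{\phi}\le8\delta^2\int\max_i\phi_i\le8\delta^2\kappa.$$
Choose $\delta^2=d/(32T\kappa)$, which is at most $1/4$ because $T\ge d^2$. Lemma 6.1 now gives $R^*\ge c\sqrt{TW_1}/(\ln d)^{7/2}$.

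**The term $W_2$.** Here we use Gaussian losses, as in [7]. Let $G_t$ be independent standard Gaussian vectors, and set
$$\delta^2=\frac d{8\bar kT},\qquad\sigma=\frac{d^{-1/q}}{C_0\sqrt{\log T}},\qquad b_t=0.$$
Let $\Pi$ be the orthogonal projection onto the span of a round's points, so that $\sum_i|\Pi e_i|^2\le\bar k$.

If $p'\le2+\ln d$, take $g_t=\sigma(G_t-\delta v)$. Then $\mathrm{KL}(Q_v\|Q_{v^i})=2\delta^2|\Pi e_i|^2$, and Lemma 6.1 applies with $\mu=\sigma\delta$.

If $p'>2+\ln d$, draw one uniform index $I$ and take $g_t=\sigma(G_t-\delta e_I)$ in all rounds. The divergence of the history with $\delta=0$ from the history with $I=i$, averaged over $i$, is at most $T\delta^2\bar k/(2d)=1/16$. By Pinsker's inequality,
$$\mathsf E|\bar x_{t,I}|\le d^{-1/p}+\sqrt{1/32}<0.9.$$
So the expected regret against $e_I$ is at least $T\sigma\delta/10$. In this case $d^{1-1/p}\le e$.

In both cases the expected regret is at least
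$$\frac{cT\sigma\delta\,d^{1-1/p}}{\ln d}\ \ge\ \frac{c\sqrt{TW_2}}{\log^{3/2}T}.$$
It remains to discard the event that some $\|g_t\|_q>1$. By a union bound over coordinates and rounds, its probability is below any fixed power of $1/T$ once $C_0$ is large. The regret against our comparator has root mean square at most $3Td\sigma$. By Cauchy–Schwarz, discarding the event costs less than half of the bound. ∎

## Conclusion

We determined the minimax regret of $k$-point bandit convex optimization in all $\ell_p$ and $\ell_q$ geometries, up to logarithmic factors and for $T\ge d^3$. For $q<2$, an optimal use of the points is to sample the gradient by a power of its magnitudes, with the power depending on $k$. We did not optimize the logarithmic factors. The lower bound concerns points submitted together. If the points within a round may be chosen sequentially, results on adaptive sparse recovery [10] suggest that the exponent falls faster with $k$. We leave that variant open.

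## A Bias of Spot

*Proof of Lemma 4.1.* Fix a key $i$, condition on its having level $\ell$, and let $Z=\sum_{j\ne i}g_j^*$. The product of the last two factors in (2) is
$$Y_{i,\ell}:=\omega_\ell\big(g_i+\sigma_i\rho_\ell^{1/q}Z\big)\,\exp\Big(-\tfrac12\Big|\sum_{j\ne i}g_j^*(u_j-u_i)\Big|^2\Big).\tag{5}$$
Let $P_\ell(\varepsilon)$ be its expectation when each other key takes level $h$ with probability $\varepsilon\rho_h$. Then
$$\mathsf E\hat g_i=\sum_\ell\sum_\nu c_\nu P_\ell(\varepsilon_\nu),\qquad\sum_\ell P_\ell(0)=\sum_\ell\omega_\ell(g_i)=g_iF_0(g_i).$$
We also have $0\le1-F_0(g_i)\le(g_i^2/4)^L\le4^{-L}$. We will show that extrapolating each $P_\ell$ incurs error at most $3\cdot4^{-L}$. The total bias is then at most $(3L+1)4^{-L}\le2^{-L}$.

By the binomial theorem, $\omega_\ell$ is a linear combination of functions $ze^{-\lambda z^2/2}$ with $\frac12\le\lambda\le8L/\gamma_\ell^2$. The absolute values of the coefficients sum to at most $2^{L+1}$.

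Consider one such function. Let $\xi\sim\mathcal N(0,\lambda)$ and $\zeta\sim\mathcal N(0,I_{m-1})$ be independent. For all $z\in\mathbb R$ and $b\in\mathbb R^{m-1}$,
$$ze^{-\lambda z^2/2}\,e^{-|b|^2/2}=\lambda^{-1}\,\mathrm{Im}\,\mathsf E\big[\xi\,e^{\mathrm i(\xi z+\langle\zeta,b\rangle)}\big].$$
With the arguments in (5), the phase is $\xi g_i+\sum_{j\ne i}g_j^*X_j$, where
$$X_j=\sigma_i\rho_\ell^{1/q}\xi+\langle\zeta,u_j-u_i\rangle.$$
Averaging over the levels and signs of the other keys, the contribution of this function to $P_\ell(\varepsilon)$ is
$$\lambda^{-1}\,\mathsf E\Big[\xi\sin(\xi g_i)\prod_{j\ne i}(1-\varepsilon\psi_j)\Big],\qquad\psi_j=\sum_{h=0}^J\rho_h\Big(1-\cos\big(\rho_h^{-1/q}g_jX_j\big)\Big).$$
Since $1-\cos a\le|a|^q$, we have
$$\Psi:=\sum_{j\ne i}\psi_j\le L\sum_{j\ne i}|g_j|^q|X_j|^q.$$
For $\varepsilon\le\varepsilon_L$, every factor $1-\varepsilon\psi_j$ lies in $[0,1]$. So the $L$th derivative of the product is at most $\Psi^L$ in absolute value.

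Given the tags and $\sigma_i$, each $X_j$ is a centered Gaussian with variance at most $8L/\tau_\ell^2+m-1\le2L$. A standard Gaussian has $L^a$ norm at most $\sqrt a$. Minkowski's inequality and $\|g\|_q\le1$ therefore give
$$(\mathsf E\Psi^{2L})^{1/(2L)}\le L\,(2Lq\cdot2L)^{q/2}\le8L^3.$$
By (1), Cauchy–Schwarz and $L!\ge(L/e)^L$, the extrapolation error for this function is at most
$$\lambda^{-1/2}\,\frac{(8L^3\varepsilon_L)^L}{L!}\le\sqrt2\,\Big(\frac{8e}{200}\Big)^L.$$
Multiplying by $2^{L+1}$ gives at most $3\cdot4^{-L}$, as required. ∎

## B Second Moment of Spot

*Proof of Lemma 4.2.* We use two properties of the windows. First, $0\le F_\ell-F_{\ell+1}\le\min\{1,Le^{-z^2/\gamma_\ell^2}\}$, so
$$\omega_\ell(z)^2\le\gamma_\ell^2\ln L\quad\text{for all }z.\tag{6}$$
Second, for $\ell<J$ we have $F_\ell-F_{\ell+1}\le1-F_{\ell+1}\le(4z^2/\gamma_\ell^2)^L$, so
$$\omega_\ell(z)^2\le\gamma_\ell^2\,16^{-L}\quad\text{for }|z|\le\gamma_\ell/4.\tag{7}$$

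Fix $\nu$ and $\ell$, and abbreviate $\gamma=\gamma_\ell$ and $\tau=\tau_\ell$. We claim that
$$\sum_i\mathsf EY_{i,\ell}^2\le C\gamma^{2-q}\ln L.\tag{8}$$
For $\ell=J$ this follows from (6) and $d\le\gamma_J^{-q}$. For $\ell<J$ we bound three contributions.

- **Large keys.** At most $(8/\gamma)^q$ keys have $|g_i|>\gamma/8$. By (6) they contribute at most $64\gamma^{2-q}\ln L$.

- **Small keys with a small residual.** If $|g_i|\le\gamma/8$ and $|Z|\le\tau/8$, the argument of $\omega_\ell$ in (5) has magnitude at most $\gamma/4$. By (7) the total contribution is at most $d\gamma^216^{-L}\le\gamma^{2-q}$.

- **Small keys with a large residual.** The $g_j^*$ are independent and symmetric. Truncating them at $\tau/8$ and applying Chebyshev's inequality,
$$\Pr[|Z|>\tau/8]\le\sum_j\mathsf E\min\{1,(8g_j^*/\tau)^2\}\le(8/\tau)^q\sum_j\mathsf E|g_j^*|^q\le64\,\varepsilon_\nu L\,\tau^{-q}\le\tau^{-q}.$$
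Condition on all randomness of the other keys. The square of the exponential factor in (5) is then $e^{-|b-Zu_i|^2}$ for a fixed vector $b$. When $|Z|>\tau/8$, its mean over $u_i$ is at most $(\sqrt\pi/|Z|)^{m-1}\le(16/\tau)^{m-1}$. By (6) and the definition of $\tau$, the total contribution is at most
$$d\,\tau^{-q}(16/\tau)^{m-1}\,\gamma^2\ln L\le\gamma^{2-q}\ln L.$$

This proves (8). From (2) we now obtain
$$\mathsf E|\hat g|^2\le C\ln L\sum_\nu\frac{Lc_\nu^2}{\varepsilon_\nu}\sum_\ell\frac{\gamma_\ell^{2-q}}{\rho_\ell}\le CL^5\ln L\sum_\ell\gamma_\ell^{2-2q}(d\gamma_\ell^q)^{\beta_m}.$$
The last summand is monotone in $\gamma_\ell\in[\frac12d^{-1/q},2]$, so it is at most $C(d^{\beta_m}+d^{2-2/q})$. There are at most $L$ levels, and the first claim follows.

In the same way, $\gamma_\ell/\rho_\ell\le C(d^{\beta_m}+d^{1-1/q})\le Cd$. Together with (6) and $L|c_\nu|/\varepsilon_\nu\le400L^5$, this gives the second claim. ∎

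## C Locating a Key in Stable Noise

Hiding a spike in noise is a standard route to lower bounds for sparse recovery [14]. We use stable noise, familiar from sketching [9], because its law under any linear map is explicit. The random factor $\Lambda$ in effect costs the observer one of its $m$ measurements.

*Proof of Theorem 3.2.* Let $\beta_m=q/(q+m-1)$. If $m>\ln d$, then $d^{\beta_m}\le e^2$ and the claim is trivial. So let $m\le\ln d$. We may assume that $A$ has rank $m$, since replacing redundant rows only adds information.

The expression $\|\xi\|:=d^{-1/q}\|A^\top\xi\|_q$ defines a norm on $\mathbb R^m$, and $AN$ has characteristic function $e^{-\|\xi\|^q}$. By John's theorem, after multiplying $A$ on the left by an invertible matrix we have
$$|\xi|\le\|\xi\|\le\sqrt m\,|\xi|.$$

**Tails.** Coordinate $j$ of $AN$ is $q$-stable with scale $\|e_j\|\le\sqrt m$. Also $\mathsf E|A_{jI}|^q=\|e_j\|^q$. By (4) and Markov's inequality, for every $R>0$,
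$$\Pr[\|Aw\|_\infty>R]\le4m\,(2\sqrt m/R)^q\le16m^2R^{-q}.\tag{9}$$

**Densities.** Fix $I$ and $s$, and let $\varphi$ be the density of $A(se_I+N)$, which is continuous. We have $|\xi|^q\ge\|\xi\|_1/\sqrt m-1$. By Fourier inversion, the orthogonal projection of $A(se_I+N)$ onto any hyperplane has density at most
$$(2\pi)^{-(m-1)}\int_{\mathbb R^{m-1}}e^{-|\xi|^q}d\xi\le e\,m^{(m-1)/2}.$$
This bounds the integral of $\varphi$ along almost every line of a given direction. By continuity and Fatou's lemma, it bounds the integral along every line. Given $I$ and $s$, the density of $Aw$ at $y\ne0$ is therefore
$$2\int_{1/2}^1\lambda^{-m}\varphi(y/\lambda)\,d\lambda=2\int_1^2a^{m-2}\varphi(ay)\,da\le\frac{2e\,(2\sqrt m)^{m-1}}{|y|}.\tag{10}$$

**Guessing.** The bound (10) does not depend on $I$, and at each $y$ the probabilities of the $d$ possible guesses sum to one. For $m\ge2$ this gives
$$\Pr[\hat I=I,\ \|Aw\|_\infty\le R]\le\frac1d\int_{[-R,R]^m}\frac{2e\,(2\sqrt m)^{m-1}}{\|y\|_\infty}\,dy\le\frac{8e}d\,(4\sqrt m\,R)^{m-1}.$$
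Take $R=d^{1/(q+m-1)}/(4\sqrt m)$. The last bound becomes $8e\,d^{-\beta_m}$, and (9) is at most $256m^3d^{-\beta_m}$. Adding the two proves the claim.

For $m=1$, Fourier inversion also bounds the density in (10) by a constant. Its integral over $[-d,d]$ is then $O(\ln d)$. Taking $R=d$ gives $\Pr[\hat I=I]\le C(\ln d)/d$. ∎

## D Regret Guarantee for $p<2$

We use a shifted form of the $p$-norm potential [8]. For $1<p<2$, let $r=p'$ and $b=(2d)^{1/r}$, and define
$$H(\theta)=\Big(\sum_i(r+\theta_i)_+^r+(r-\theta_i)_+^r\Big)^{1/r},\qquad\Phi=H-r.$$
For $p=1$, use the limit $r\to\infty$, namely $b=1$ and $\Phi(\theta)=\ln\sum_i(e^{\theta_i}+e^{-\theta_i})$. Let $\mathrm{rank}(i)$ be the position of $i$ when the keys are sorted by decreasing $|\theta_i|$.

**Lemma D.1.** *We have $\nabla\Phi(\theta)\in B_p$, $\Phi(\theta)\ge\|\theta\|_{p'}$ and $\Phi(0)\le b\ln(2d)$. If $\|\Delta\|_\infty\le1$, then*
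$$\Phi(\theta+\Delta)\le\Phi(\theta)+\langle\nabla\Phi(\theta),\Delta\rangle+\frac{e^2}b\sum_i\mathrm{rank}(i)^{1-2/p}\Delta_i^2.$$

*Proof.* The case $p=1$ follows by taking limits, so let $r<\infty$. Put $a_i=(r+|\theta_i|)/H(\theta)$. Then $\sum_ia_i^r\le1$ and $|\partial_i\Phi|\le a_i^{r-1}$, which gives the first claim.

Choose $x\ge0$ with $\|x\|_p=1$ and $\sum_ix_i|\theta_i|=\|\theta\|_r$. Then $H(\theta)\ge\sum_ix_i(r+|\theta_i|)\ge r+\|\theta\|_r$, which is the second claim. The third follows from $\Phi(0)=r(b-1)$ and $b-1\le b\ln b$.

Since $H$ is convex and even, $H\ge H(0)=rb$. Differentiating twice gives
$$\nabla^2\Phi\preceq\frac{2(r-1)}H\,\mathrm{diag}(a_i^{r-2})\preceq\frac2b\,\mathrm{diag}(a_i^{r-2}).$$
Along the segment from $\theta$ to $\theta+\Delta$, the value of $H$ changes by at most $b\le H(\theta)/r$, and $r+|\theta_i|$ grows by a factor of at most $1+1/r$. So $a_i^{r-2}$ grows by a factor of at most $(\frac{r+1}{r-1})^{r-2}\le e^2$. Finally, $a_i^r\le1/\mathrm{rank}(i)$, so $a_i^{r-2}\le\mathrm{rank}(i)^{1-2/p}$. Taylor's theorem completes the proof. ∎

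The learner starts at $\theta_1=0$, holds $x_t=\nabla\Phi(\theta_t)$, and updates $\theta_{t+1}=\theta_t-\eta\tilde g_t$. In each round it splits the keys into $K\le L$ blocks, where block $j$ holds the ranks in $[2^j,2^{j+1})$ and has size $d_j\le2^j$. It picks one block uniformly, applies the sketch of Theorem 3.1 to that block, and multiplies the estimate by $K$. This is a regular sketch with bias at most $2^{-L}$, so (3) applies. Also $\|\tilde g_t\|_\infty\le CL^7d$.

For $1\le n\le d$,
$$n^{1-2/p}V(n)\le n^{1-2/p}\big(n^\beta+n^{2-2/q}/k+n^{1-2/q}\big)\le3W,$$
because each of the three terms is monotone in $n$ and is at most $W$ at both endpoints. Theorem 3.1 and Lemma 2.1 therefore give
$$\mathsf E\sum_i\mathrm{rank}(i)^{1-2/p}\,\tilde g_{t,i}^2\le1+CKL^8\sum_jd_j^{1-2/p}V(d_j)\le CL^{10}W.$$

Take $\eta=b/(C_1L^7\sqrt{TW})$ for a large constant $C_1$. Since $b\le\sqrt{2d}$ and $T\ge d^3$, we have $\|\eta\tilde g_t\|_\infty\le1$. We sum Lemma D.1 over the rounds and use $\langle\theta_{T+1},x^*\rangle\le\Phi(\theta_{T+1})$. This gives
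$$\mathsf E\sum_t\langle\tilde g_t,x_t-x^*\rangle\le\frac{b\ln(2d)}\eta+\frac{e^2\eta}b\,CL^{10}TW\le CL^8\sqrt{TW}.$$
Since $L=O(\log T)$, combining this with (3) completes the proof of Theorem 1.1. ∎
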